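# LOL ≥ PCA with One Test Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vogelstein, Tang, Zheng, Burns and Maggioni proved that, for two Gaussian classes with known means and a known common covariance, the Linear Optimal Low-rank projection (LOL) is at least as good as principal components analysis (PCA) of that covariance. Their proof evaluates the Chernoff information of LOL by inverting a partitioned matrix. This note replaces the calculation with one explicit vector and one termwise inequality. The vector is Fisher's discriminant, computed after raising the small eigenvalues of the covariance to a common floor. The argument recovers the whole theorem, including the strictness condition and the lower bound on the improvement. A separate short argument shows that LOL also dominates PCA of the unlabeled data, a comparison previously obtained only under additional conditions.

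---

A common way to classify high-dimensional data is to project onto $d$ directions and then apply linear discriminant analysis (LDA). PCA chooses $d$ leading eigenvectors of a covariance matrix. LOL [1] chooses the difference of the class means together with $d-1$ leading eigenvectors of the within-class covariance. Theorem 1 of [1] says that, when the parameters are known, this exchange never hurts.

The obstacle to proving it is that neither subspace need contain the other. Moreover, the mean difference is generally not an eigenvector, so the LOL features are correlated. The proof in [1], retained in the later version [2], handles this by inverting their covariance matrix. It uses a Schur complement and the Sherman–Morrison–Woodbury identity, expands a block quadratic form, and finally bounds the resulting expression. I know of no other published proof.

The performance of LOL need not be computed at all. It is enough to exhibit one linear score that can be formed from the LOL features and is at least as good as the best score available to PCA.

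## Results

### An Illustrative Example

Take covariance $\Sigma=\operatorname{diag}(4,2,1)$, mean difference $\delta=(1,1,1)$, and $d=2$. Fisher [3] rates a score $w^\top X$ by its squared mean separation divided by its variance, $(w^\top\delta)^2/w^\top\Sigma w$.

PCA sees only the first two coordinates. Its best weights are $(\tfrac14,\tfrac12,0)$, with rating $\tfrac34$. LOL can use
$$w=\tfrac12\,\delta-\tfrac14\,(1,0,0)=(\tfrac14,\tfrac12,\tfrac12).$$
This score has separation $\tfrac54$ and variance $1$. Because the variance does not exceed the separation, the rating is at least the separation, $\tfrac54$.

### Geometric Intuition

In the eigenbasis of $\Sigma$, the Bayes classifier gives coordinate $i$ the weight $\delta_i/\lambda_i$, where $\lambda_i$ is the variance of that coordinate. PCA keeps the first $d$ weights and sets the others to zero.

LOL can keep the same first $d$ weights and give each remaining coordinate the weight $\delta_i/\lambda_d$. This amounts to pretending that the discarded directions have variance $\lambda_d$. Their true variances are no larger, so the score performs at least as well as the pretense predicts. That prediction is already at least as good as PCA.

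### Statistical Theory

Let $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ in $\mathbb R^p$ for $y\in\{0,1\}$, with $\Sigma$ positive definite and arbitrary positive class priors. Put $\delta=\mu_1-\mu_0$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, with ties broken in any way. For $1\le d\le p$, LOL and PCA project onto
$$\mathcal L=\operatorname{span}(\delta,u_1,\dots,u_{d-1}),\qquad \mathcal P=\operatorname{span}(u_1,\dots,u_d).$$
The second projection is also called reduced-rank LDA in [1, 2].

For a subspace $S$, Fisher's criterion is
$$J(S)=\max_{0\ne w\in S}\frac{(w^\top\delta)^2}{w^\top\Sigma w},\qquad J(\{0\})=0. \tag{1}$$
After projection onto $S$, the Chernoff information between the classes is $J(S)/8$, and the Bayes error is a strictly decreasing function of $J(S)$. These classical facts are reproved in Appendix A.

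**Theorem 1.** *For all parameters and all $1\le d\le p$,*
$$J(\mathcal L)\ \ge\ J(\mathcal P)+\frac{\operatorname{dist}(\delta,\mathcal P)^2}{\lambda_d}. \tag{2}$$
*Hence LOL has at least the Chernoff information, and at most the Bayes error, of PCA. Both comparisons are strict if and only if $\delta\notin\mathcal P$.*

In the notation of [1], the squared Euclidean distance in (2) is $\delta^\top(I-U_dU_d^\top)\delta$. So the bound and the strictness condition are the ones obtained there. The proof is in Appendix B.I.

### Extensions

The results in this subsection are not needed for Theorem 1.

**Unlabeled PCA.** Without labels, PCA diagonalizes the total covariance $\Sigma+\pi_0\pi_1\delta\delta^\top$, where $\pi_0,\pi_1$ are the priors. For this version, [1] gives families of examples in which LOL wins, and [2] states dominance under additional conditions. With known parameters, no conditions are needed.

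**Theorem 2.** *Let $c>0$, let $\tau_1$ be the largest eigenvalue of $T=\Sigma+c\,\delta\delta^\top$, and let $\mathcal Q$ be spanned by $d$ leading orthonormal eigenvectors of $T$. Then*
$$J(\mathcal L)\ \ge\ J(\mathcal Q)+\frac{\operatorname{dist}(\delta,\mathcal Q)^2}{\tau_1},$$
*and $J(\mathcal L)=J(\mathcal Q)$ if and only if $\delta\in\mathcal Q$.*

Thus LOL dominates PCA under either meaning of the name. The proof is in Appendix B.II.

**More classes.** Both theorems, like the proof in [1], concern two classes. This restriction is necessary: Appendix B.III gives three Gaussian classes for which PCA is strictly better.

## Discussion

The proof of Theorem 1 uses the Cauchy–Schwarz inequality to evaluate PCA, and the inequality $\lambda_i\le\max(\lambda_i,\lambda_d)$ to bound LOL. It never forms or inverts the covariance of the LOL features. It therefore also covers the case $\delta\in\operatorname{span}(u_1,\dots,u_{d-1})$, in which the matrix inverted in [1] is singular. It also produces an explicit score that achieves the promised improvement.

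**Related Work.** Theorem 1, its lower bound, and the use of Chernoff information [4] for this comparison are due to Vogelstein et al. [1, 2]. The contribution here is the proof, together with Theorem 2 and the three-class example, which I have not seen elsewhere.

Flattening the bottom of a spectrum is a familiar device. Probabilistic PCA [5] and the classifier of Chen and Tang [6] replace the trailing eigenvalues by their average. Fuhry and Reichel [7] regularize least squares by raising them to a floor.

Hao, Dong and Fan [8] and Niu, Hao and Dong [9] study the eigenvectors of $\Sigma+c\,\delta\delta^\top$. They show that, when the trailing eigenvalues of $\Sigma$ are equal, enough leading eigenvectors capture the Bayes direction. That is an equality case of Theorem 2.

In regression, the analogous comparison is de Jong's theorem that partial least squares fits at least as closely as principal component regression [10]. Phatak and de Hoog [11] reproved it using the optimality of conjugate gradients, where bounding an optimum by a well-chosen trial vector is a standard strategy.

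**Next Steps.** The results here assume known parameters. It would be useful to know how much of the gap in (2) survives estimation when $p$ grows faster than the sample size. The explicit score may help, since a lower bound for LOL requires control of only one estimated vector.

## A Theoretical Background

### A.I Fisher's Criterion in an Uncorrelated Basis

Suppose $b_1,\dots,b_k$ is a basis of $S$ with $b_i^\top\Sigma b_j=0$ for $i\ne j$. Then
$$J(S)=\sum_{i=1}^k\frac{(b_i^\top\delta)^2}{b_i^\top\Sigma b_i}. \tag{3}$$
Indeed, for $w=\sum_i x_ib_i$ the quotient in (1) is $\big(\sum_i x_i\,b_i^\top\delta\big)^2\big/\sum_i x_i^2\,b_i^\top\Sigma b_i$. By Cauchy–Schwarz this is at most the right side of (3), with equality at $x_i=b_i^\top\delta/b_i^\top\Sigma b_i$. If these $x_i$ all vanish, both sides of (3) are zero.

### A.II Chernoff Information and Bayes Error

The Chernoff information of densities $f_0,f_1$ is $\sup_{0<t<1}\big[-\log\int f_0^tf_1^{1-t}\big]$. The following lemma is standard.

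**Lemma 1.** *After projection onto $S$, the Chernoff information is $J(S)/8$. For fixed positive priors, the Bayes error is attained by LDA and is a strictly decreasing function of $J(S)$.*

*Proof.* The zero subspace carries no information, so assume $S\neq\{0\}$. The vectors of $S$ orthogonal to $\delta$ form a subspace of codimension at most one. We can therefore choose a basis of $S$, orthonormal for the inner product $x^\top\Sigma y$, with $b_1^\top\delta=s\ge0$ and $b_i^\top\delta=0$ for $i>1$. By (3), $s^2=J(S)$.

Given $Y$, the variables $b_i^\top(X-\mu_0)$ are independent normals of variance one. The first has mean $sY$ and the others have mean zero. So the problem reduces to $\mathcal N(0,1)$ against $\mathcal N(s,1)$. Completing the square gives $\int f_0^tf_1^{1-t}=e^{-t(1-t)s^2/2}$, so the Chernoff information is $s^2/8$.

The Bayes rule thresholds the first variable, which is LDA. With $\Phi$ the standard normal distribution function, threshold $\theta$ has error $\pi_0\Phi(-\theta)+\pi_1\Phi(\theta-s)$. For $s>0$ the optimal threshold is unique and finite. It therefore beats the constant rules, the better of which is optimal at $s=0$. Keeping that threshold and increasing $s$ strictly lowers the error. □

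## B Theoretical Properties of LOL

Throughout, coordinates are taken in the basis $u_1,\dots,u_p$, so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Both theorems are trivial when $\delta=0$, so assume $\delta\ne0$.

### B.I LOL and Within-Class PCA

*Proof of Theorem 1.* Define $w$ by
$$w_i=\frac{\delta_i}{\max(\lambda_i,\lambda_d)}.$$
The vector $w-\delta/\lambda_d$ vanishes in every coordinate $i\ge d$, so $w\in\mathcal L$. Also $\lambda_iw_i^2\le w_i\delta_i$ for every $i$, so $0<w^\top\Sigma w\le w^\top\delta$. Therefore
$$J(\mathcal L)\ \ge\ \frac{(w^\top\delta)^2}{w^\top\Sigma w}\ \ge\ w^\top\delta\ =\ \sum_{i\le d}\frac{\delta_i^2}{\lambda_i}+\frac1{\lambda_d}\sum_{i>d}\delta_i^2 .$$
The first sum is $J(\mathcal P)$ by (3), and the second is $\operatorname{dist}(\delta,\mathcal P)^2$. This proves (2), and strictness when $\delta\notin\mathcal P$. If $\delta\in\mathcal P$, then $\mathcal L\subseteq\mathcal P$, which forces equality. Lemma 1 transfers these conclusions to Chernoff information and Bayes error. □

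**Remark.** The exact formula derived in [1] was not needed, but it also follows from (3). Let $r=\sum_{i\ge d}\delta_iu_i$. If $r\ne0$, then $u_1,\dots,u_{d-1},r$ is an uncorrelated basis of $\mathcal L$, so
$$J(\mathcal L)-J(\mathcal P)=\frac{\|r\|^4}{r^\top\Sigma r}-\frac{\delta_d^2}{\lambda_d}.$$

### B.II LOL and Unlabeled PCA

The natural test vector for Theorem 2 need not lie in $\mathcal L$. The next lemma moves it there at no cost. Let $I=\{i\ge d:\delta_i\ne0\}$.

**Lemma 2.** *Suppose the ratios $f_i=w_i/\delta_i$, $i\in I$, are nonnegative and nonincreasing in $i$. Then some $w'\in\mathcal L$ satisfies $w'^\top\delta=w^\top\delta$ and $w'^\top\Sigma w'\le w^\top\Sigma w$.*

*Proof.* Set $w'_i=w_i$ for $i<d$ and $w'_i=t\delta_i$ for $i\ge d$. For any $t$, this vector lies in $\mathcal L$. The coordinates $i\ge d$ outside $I$ become zero, which preserves the inner product with $\delta$ and cannot raise the variance. If $I$ is empty, we are done.

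Otherwise, write $\langle\cdot\rangle$ for the average over $I$ with weights proportional to $\delta_i^2$. Take $t=\langle f\rangle$, so that $w'^\top\delta=w^\top\delta$. The variance comparison follows from
$$\langle\lambda f^2\rangle\ \ge\ \langle\lambda\rangle\langle f^2\rangle\ \ge\ \langle\lambda\rangle\,t^2 .$$
The first step is Chebyshev's sum inequality, obtained by expanding $\sum_{i,k\in I}\delta_i^2\delta_k^2(\lambda_i-\lambda_k)(f_i^2-f_k^2)\ge0$. The second is Cauchy–Schwarz. □

*Proof of Theorem 2.* Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $T$ with eigenvalues $\tau_1\ge\dots\ge\tau_p$, such that $v_1,\dots,v_d$ span $\mathcal Q$. Put $a_j=v_j^\top\delta$ and
$$w=\sum_{j\le d}\frac{a_j}{\tau_j}v_j+\sum_{j>d}\frac{a_j}{\tau_1}v_j
=\frac{\delta}{\tau_1}+\sum_{j\le d}\Big(\frac1{\tau_j}-\frac1{\tau_1}\Big)a_jv_j. \tag{4}$$
The first expression gives $0<w^\top Tw\le w^\top\delta$, again by comparing term by term.

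We check the hypothesis of Lemma 2. Since $T-\Sigma$ is positive semidefinite, the min–max principle gives $\tau_d\ge\lambda_d$. Fix $j\le d$ with $a_j\ne0$, and let $i\in I$, so that $\tau_j\ge\lambda_i$. Coordinate $i$ of $Tv_j=\tau_jv_j$ reads
$$(\tau_j-\lambda_i)(v_j)_i=c\,a_j\delta_i\ne0.$$
Hence $\tau_j>\lambda_i$, and
$$\frac{(a_jv_j)_i}{\delta_i}=\frac{c\,a_j^2}{\tau_j-\lambda_i}$$
is positive and nonincreasing in $i\in I$. By the second expression in (4), $w$ is a nonnegative combination of such vectors $a_jv_j$ and of $\delta$. So Lemma 2 applies. It gives $w'\in\mathcal L$ with $w'^\top\delta=w^\top\delta>0$ and
$$w'^\top Tw'=w'^\top\Sigma w'+c\,(w^\top\delta)^2\le w^\top Tw\le w^\top\delta.$$

Let $J_T$ be the criterion (1) with $T$ in place of $\Sigma$. Using (3) for $T$,
$$J_T(\mathcal L)\ \ge\ w^\top\delta\ =\ \sum_{j\le d}\frac{a_j^2}{\tau_j}+\frac1{\tau_1}\sum_{j>d}a_j^2\ =\ J_T(\mathcal Q)+\frac{\operatorname{dist}(\delta,\mathcal Q)^2}{\tau_1}.$$
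Replacing $\Sigma$ by $T$ changes each quotient $x$ in (1) to $\varphi(x)=x/(1+cx)$. On $[0,\infty)$ this function is strictly increasing with slope at most one. Thus $J_T=\varphi(J)$, and
$$J(\mathcal L)-J(\mathcal Q)\ \ge\ J_T(\mathcal L)-J_T(\mathcal Q)\ \ge\ \frac{\operatorname{dist}(\delta,\mathcal Q)^2}{\tau_1}.$$

Finally, if $\delta\in\mathcal Q$, then (3) gives $J_T(\mathcal Q)=J_T(\mathbb R^p)\ge J_T(\mathcal L)$, which forces equality. □

### B.III Three Classes

Take equal priors, $d=2$, $\Sigma=\operatorname{diag}(4,2,1)$, and
$$\mu_0=(0,0,0),\qquad\mu_1=(1,1,0),\qquad\mu_2=(2,2,\varepsilon),\qquad\varepsilon\ne0.$$
Multiclass LOL, as defined in [1], spends both directions on mean differences. Its subspace is spanned by $(1,1,0)$ and $(0,0,1)$ for every such $\varepsilon$. PCA keeps the first two coordinates.

By (3), the three pairwise values of $J$ are $\tfrac23$, $\tfrac23+\varepsilon^2$, $\tfrac83+\varepsilon^2$ for LOL, and $\tfrac34$, $\tfrac34$, $3$ for PCA. So the smallest pairwise Chernoff information is strictly larger for PCA.

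For small $\varepsilon$, PCA also has the smaller Bayes error. Three equally likely Gaussian classes with collinear means at Mahalanobis spacing $s$ have Bayes error $\tfrac43\Phi(-s/2)$. PCA has exactly this error with $s^2=\tfrac34$. The Bayes error is continuous in the means, so as $\varepsilon\to0$ the error of LOL tends to the strictly larger value with $s^2=\tfrac23$.
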